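# THE COMPLEXITY OF FINITE TERMINATION AT WEAK SHARP MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiable convex function with weak sharp minima on a closed convex set $S\subset\mathbf R^n$ can be minimized exactly in finitely many steps, but the usual bounds on the number of steps blow up as the modulus of sharpness tends to zero. It is shown that the number of gradient evaluations can be bounded independently of the objective. If $S$ is defined by $m\ge 2n$ polynomial inequalities of degree at most $d$, then $O(n^2\log(dm/n))$ evaluations suffice, provided that computation between evaluations is unrestricted. For $d\ge2$ and $n\ge32$, this worst-case order is optimal among deterministic methods, and randomization saves at most a factor of order $\log n$. Deterministic methods already need order $n^2$ evaluations on a certain polytope with the combinatorial type of the cube. On a polyhedron with an integer constraint matrix, an exact solution is obtained with a number of evaluations and real arithmetic operations that is polynomial in the encoding length of the matrix alone.

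**Key words.** finite termination, weak sharp minima, oracle complexity, semialgebraic sets, strongly polynomial algorithms

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Let $S\subset\mathbf R^n$ be nonempty, closed, and convex, let $f:\mathbf R^n\to\mathbf R$ be convex and differentiable, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in S. \tag{1}$$

Following Burke and Ferris [4], a nonempty solution set $\bar S$ of (1) is called a set of *weak sharp minima* if, for some modulus $\alpha>0$,

$$f(x)\ge f(y)+\alpha\operatorname{dist}(x\mid\bar S)\qquad\text{for all }x\in S,\ y\in\bar S. \tag{2}$$

We write $\mathcal W(S)$ for the class of differentiable convex functions with this property. When $S$ is polyhedral, it contains every linear function that attains its minimum on $S$ [18].

The main algorithmic consequence of (2) is finite termination [1], [4], [8]. Once an iterate is close enough to $\bar S$, minimizing the linearization of $f$ over $S$ gives an exact solution [4, Cor. 4.5]. The meaning of "close enough" depends on $\alpha$ and on the variation of $\nabla f$. As observed in [4, §3.2], no positive lower bound on $\alpha$ is available even for linear programs on a fixed feasible set. This leaves open how many steps finite termination really takes, and whether that number can be bounded without reference to $f$.

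We study these questions in the oracle model [19]. A *method* knows $S$, but neither $f$ nor $\alpha$. It evaluates $f$ at points chosen one at a time and then returns a point, which must belong to $\bar S$. In our upper bounds an evaluation supplies only the gradient. In our lower bounds it supplies the germ of $f$ at the point, and hence the value and all derivatives.

The principal result concerns convex sets defined by $m\ge2n$ polynomial inequalities of degree at most $d$. For $d\ge2$ and $n\ge 32$, the worst-case number of evaluations needed by the best deterministic method is

$$\Theta\big(n^2\log(dm/n)\big), \tag{3}$$

with absolute constants. The upper bound also holds for $d=1$. It involves no modulus, Lipschitz constant, diameter, or bit length, and it requires no constraint qualification. It counts evaluations only, and the method that attains it is not claimed to be computationally efficient.

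The closest earlier results concern rational minimizers. Grötschel, Lovász, and Schrijver [12] find such minimizers exactly by Diophantine approximation. Jiang [15] shows that $O(n\log(nR))$ separation calls suffice when there is an integer minimizer in a box of radius $R$. These bounds depend on the arithmetic of the solution, which is unrestricted here. Our method cuts at centerpoints, a known device; see Basu and Oertel [2]. On a polytope, the upper bound follows quickly by applying that device to the vertices. The new ingredients are a bound on the number of possible solution sets when $S$ is curved, the lower bounds, and a reduction that removes the right-hand side from the running time.

In §2 we count the faces of $S$ that can be sets of weak sharp minima and derive the upper bound. Section 3 contains the matching lower bound, a randomized lower bound that is smaller by a factor $\log n$, and a deterministic lower bound of order $n^2$ for a polytope with $2n$ facets. In §4 we extend Tardos's theorem on linear programming [21] from linear objectives to all of $\mathcal W(S)$.

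Throughout, $\|\cdot\|$ is the Euclidean norm and $P(x\mid C)$ is the projection of $x$ onto a closed convex set $C$. The affine hull and relative interior of $C$ are $\operatorname{aff}C$ and $\operatorname{ri}C$. The complexity of a randomized method is the number of evaluations with which it succeeds, on each admissible function, with probability at least $1/2$.

## 2. Sharp faces.

We begin by describing the sets that can occur as $\bar S$.

**DEFINITION 2.1.** A *sharp face* of $S$ is the solution set of a linear function $\langle c,\cdot\rangle\in\mathcal W(S)$. A point $v$ is *sharp* if $\{v\}$ is a sharp face.

Every nonempty face of a polyhedron is sharp [18]. In contrast, the only sharp face of a disk is the disk itself. Part (a) of the next lemma is essentially contained in [4, Cor. 2.7 and Thm. 4.1].

**LEMMA 2.2.**

(a) *If $f\in\mathcal W(S)$ and $\bar x\in\bar S$, then $\bar S$ is the sharp face determined by $c=\nabla f(\bar x)$.*

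(b) *For each sharp face $F$ there is a nonempty open set $O_F\subset\mathbf R^n$ such that*

$$P(z\mid S)=P(z\mid\operatorname{aff}F)\in\operatorname{ri}F\qquad\text{for all } z\in O_F.$$

*Proof.* (a) By [3], [17], we have $\nabla f(p)=c$ and $\langle c,p-\bar x\rangle=0$ for all $p\in\bar S$. Let $x\in S$ and $p=P(x\mid\bar S)$. Every point between $p$ and $x$ projects onto $p$, so (2) gives
$$f(p+t(x-p))-f(p)\ge\alpha t\|x-p\|\qquad(0<t\le1).$$
Dividing by $t$ and letting $t\downarrow0$ yields $\langle c,x-\bar x\rangle\ge\alpha\operatorname{dist}(x\mid\bar S)$.

(b) Let $c$ determine $F$ with modulus $\alpha$. Then $c\perp F-F$, and the set

$$O_F:=\{y-c+w:\ y\in\operatorname{ri}F,\ w\perp F-F,\ \|w\|<\alpha\}$$

is open. For $z=y-c+w$ in this set, $P(z\mid\operatorname{aff}F)=y$. For every $x\in S$,

$$\langle z-y,x-y\rangle=-\langle c,x-y\rangle+\langle w,x-P(x\mid F)\rangle\le(\|w\|-\alpha)\operatorname{dist}(x\mid F)\le0 .$$

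Hence $P(z\mid S)=y$. □

Thus each sharp face contributes a polynomial piece to the squared distance function of $S$. We count these pieces by bounding the degree of an algebraic equation for that function. Fawzi and Safey El Din [7] use a related degree argument to count the vertices of spectrahedra and their projections.

**THEOREM 2.3.** *A closed convex set has at most countably many sharp faces. If the convex set $S$ has the form*

$$S=\{x\in\mathbf R^n:\ p_1(x)\ge0,\dots,p_m(x)\ge0\}, \tag{4}$$

*where the $p_i$ are real polynomials of degree at most $d$, with $d\ge1$, then the number of its sharp faces is at most*

$$N:=(2n+1)(2d)^{2n}\sum_{j\le n}\binom mj .$$

*Proof.* Distinct faces have disjoint relative interiors. The open sets $O_F$ are therefore pairwise disjoint, which proves the first statement.

For the second, fix $I\subset\{1,\dots,m\}$ with $|I|\le n$ and put $\nu=n+|I|$. Consider the following $\nu+1$ polynomials in the $\nu$ variables $(x,\lambda)$:

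$$Z=x-\sum_{i\in I}\lambda_i\nabla p_i(x),\qquad T=\Big\|\sum_{i\in I}\lambda_i\nabla p_i(x)\Big\|^2,\qquad E_i=-p_i(x)\quad(i\in I).$$

Each has degree at most $2d$. Set $D=(2n+1)(2d)^{2n}$. Substitution of $(Z,T,E)$ maps the polynomials of degree at most $D$ in $\nu+1$ variables linearly into those of degree at most $2dD$ in $\nu$ variables. The dimensions of these spaces satisfy

$$\binom{D+\nu+1}{\nu+1}=\frac{D+\nu+1}{\nu+1}\binom{D+\nu}{\nu}>(2d)^\nu\binom{D+\nu}{\nu}\ge\binom{2dD+\nu}{\nu}.$$

So there is a nonzero polynomial $\Psi_I$ of degree at most $D$ with $\Psi_I(Z,T,E)\equiv0$.

For $\varepsilon\in\mathbf R^m$ with positive entries, let $S_\varepsilon=\{x:p_i(x)\ge-\varepsilon_i\text{ for all }i\}$. This set need not be convex. Almost every $\varepsilon$ has two properties. First, by Sard's theorem, the gradients of the active constraints are linearly independent at every point of $S_\varepsilon$. Second, none of the polynomials $\Psi_I(\cdot,\cdot,\varepsilon_I)$ vanishes identically.

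Take such an $\varepsilon$. Given $z$, let $x$ be a nearest point to $z$ in $S_\varepsilon$, with active set $I$. Then $|I|\le n$, and the Lagrange multiplier rule supplies $\lambda$ with

$$(Z,T,E)=\big(z,\ \operatorname{dist}^2(z\mid S_\varepsilon),\ \varepsilon_I\big).$$

Consequently the nonzero polynomial $\Phi_\varepsilon(z,t):=\prod_I\Psi_I(z,t,\varepsilon_I)$, whose degree is at most $N$, vanishes on the graph of $\operatorname{dist}^2(\cdot\mid S_\varepsilon)$.

Normalize its coefficient vector, and let $\varepsilon\to0$ along a sequence for which these vectors converge. Since $\operatorname{dist}(z\mid S_\varepsilon)\to\operatorname{dist}(z\mid S)$ for each $z$, the limit is a nonzero polynomial $\Phi$ of degree at most $N$ with

$$\Phi\big(z,\operatorname{dist}^2(z\mid S)\big)=0\qquad\text{for all }z.$$

For a sharp face $F$, let $q_F$ be the polynomial $\operatorname{dist}^2(\cdot\mid\operatorname{aff}F)$. By Lemma 2.2(b), $\Phi(z,q_F(z))$ vanishes on an open set, hence identically. Thus $q_F$ is a root of $\Phi$, viewed as a polynomial in $t$ over the integral domain $\mathbf R[z]$. Distinct faces give distinct roots because $F=S\cap\operatorname{aff}F$. There are at most $N$ roots. □

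Recall that every probability measure on $\mathbf R^n$ has a *centerpoint*: a point such that every closed half-space containing it has measure at least $1/(n+1)$ [13]. If the measure is carried by $S$, then separation shows that its centerpoints lie in $S$.

**THEOREM 2.4.** *Let $\mu$ be a probability measure on $S$. There is a deterministic method that, for every $f\in\mathcal W(S)$ with $\mu(\bar S)>0$, finds a solution and identifies the whole set $\bar S$ after at most*

$$1+(n+1)\ln\frac1{\mu(\bar S)}$$

*gradient evaluations.*

*Proof.* Put $K_0=S$. Given $K_j$, let $x_j$ be a centerpoint of $\mu$ conditioned on $K_j$, and evaluate $g_j=\nabla f(x_j)$. If $x_j$ minimizes $\langle g_j,\cdot\rangle$ over $S$, stop. In that case $x_j\in\bar S$, and $g_j$ determines $\bar S$ by Lemma 2.2(a). Otherwise set

$$K_{j+1}=\{x\in K_j:\langle g_j,x-x_j\rangle<0\}.$$

In the latter case $x_j$ is not optimal, so $\langle g_j,y-x_j\rangle\le f(y)-f(x_j)<0$ for every $y\in\bar S$. Hence $\bar S\subset K_{j+1}$. After $j$ unsuccessful steps we therefore have

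$$\mu(\bar S)\le\mu(K_j)\le\Big(1-\frac1{n+1}\Big)^j\le e^{-j/(n+1)}.\qquad\square$$

**COROLLARY 2.5.** *If the convex set $S$ is given by (4) with $m\ge2n$, then one deterministic method solves (1) for every $f\in\mathcal W(S)$ with $O(n^2\log(dm/n))$ gradient evaluations.*

*Proof.* Choose a point in each sharp face and let $\mu$ be uniform on the chosen points. Lemma 2.2(a) and Theorem 2.3 give $\mu(\bar S)\ge1/N$, and $N\le(2n+1)(4ed^2m/n)^n$. □

*Remarks.* 1. Positive semidefiniteness of a symmetric matrix of order $s$ is expressed by $s$ sign conditions on the coefficients of its characteristic polynomial. Hence $O(n^2\log(2s))$ evaluations suffice on every set defined by a linear matrix inequality of order $s$.

2. For an arbitrary closed convex set, countability lets us choose $\mu$ to give positive mass to every sharp face. The number of evaluations is then bounded in terms of the solution set alone.

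## 3. Lower bounds.

We first show how to realize separating half-spaces by smooth convex functions. The tool is the regularized maximum [6, Lemma I.5.18]

$$M_\eta(t_1,\dots,t_r):=\mathbf E\max_i(t_i+h_i),$$

where the $h_i$ are independent and have a smooth even density supported in $[-\eta,\eta]$. This function is $C^\infty$, convex, and nondecreasing in each argument. It lies between $\max t_i$ and $\max t_i+\eta$, and $M_\eta(t_1)=t_1$. An argument that is more than $2\eta$ below the maximum can be omitted without changing the value. Local smoothing of a maximum is a familiar device in lower bounds; compare [14].

**LEMMA 3.1.** *Let $V\subset S$ be finite, and let each $v\in V$ be the unique minimizer on $S$ of a linear function $\langle c_v,\cdot\rangle$. Suppose that some rule answers any points $x_1,\dots,x_K$, presented one at a time, with affine functions $\ell_1,\dots,\ell_K$ so that*

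(i) *$\ell_j(x_j)>0$ for all $j$;*

(ii) *some $v\in V$ satisfies $\ell_j(v)<0$ for all $j$.*

*Then for every deterministic method there are $v\in V$, $\delta>0$, and a $C^\infty$ convex function $f\ge\delta\langle c_v,\cdot-v\rangle$, with equality near $v$, on which the method either makes at least $K$ evaluations or fails to return $v$. If the points of $V$ are sharp, then $f\in\mathcal W(S)$ and $\bar S=\{v\}$.*

*Proof.* Set $F_1=\ell_1$ and $F_j=M_{\eta_j}(F_{j-1},\delta_j\ell_j)$, and answer the $j$th query with the germ of $F_j$ at $x_j$. Inductively, $F_{j-1}(x_i)>0$ for $i<j$. We may therefore choose $\delta_j>0$ and then $\eta_j>0$ so small that

$$\delta_j\ell_j(x_i)+2\eta_j<F_{j-1}(x_i)\qquad(i<j).$$

This preserves all earlier answers, and (i) gives $F_j(x_j)>0$. Since $V$ is finite, we may also arrange that $F_j(v)<0$ at each $v\in V$ where $\ell_1,\dots,\ell_j$ are all negative.

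If the method stops before its $K$th evaluation, present its output as the next point and continue arbitrarily. Finally, take $v$ from (ii) and put $f=M_\eta(F_K,\delta\langle c_v,\cdot-v\rangle)$. For small $\delta$ and $\eta$, this function agrees with $F_K$ near every $x_j$ and with its second argument near $v$. By (i) and (ii), no $x_j$ equals $v$. □

*Example 3.2.* Let $S$ be a disk and let $V$ consist of $2^{K+1}-1$ boundary points. Given a query, draw a line through it that meets no other point of $V$, and keep the open side containing more of the remaining points. After a small shift of the line, this is a rule as in Lemma 3.1. The resulting $f$ has the same solution set as its linearization at the solution. This property is called minimum principle sufficiency in [4, §4]. Since $K$ is arbitrary, that property cannot replace weak sharpness in Corollary 2.5.

For randomized methods, the function must be chosen before the queries are seen.

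**LEMMA 3.3.** *Consider a finite rooted tree whose leaves all have depth $T$ and whose internal nodes each have at least $L\ge10$ children. Suppose that each nonroot node $u$ carries an affine function $\ell_u$, and each leaf carries a sharp point $v$ of $S$, so that*

(i) *for every internal node, the maximum of $\ell_u$ over its children has a positive lower bound on $\mathbf R^n$;*

(ii) *for every leaf, $\ell_u(v)<0$ whenever $u$ is a sibling of a node on the path to that leaf.*

*Then every randomized method for the $C^\infty$ functions in $\mathcal W(S)$ needs at least $T\lfloor L/10\rfloor/2$ evaluations.*

*Proof.* By scaling, assume that the lower bounds in (i) are at least $2$ and the values in (ii) are at most $-2$. Draw a path $u_0,\dots,u_T$ from the root by choosing children uniformly, and let $v$ be the point at its leaf. Independently give each node an offset $\omega_u$, uniform on $[0,1]$. For $u$ at depth $t$, call $a_u:=\delta_t(\ell_u+\omega_u)$ a *piece of level $t$*.

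Choose $R$ so that all the points at the leaves have $\infty$-norm at most $R-1$. Let $f$ be $M_\eta$ applied to the following functions:

- the box pieces $\pm x_i-R$;
- the pieces of the siblings of $u_1,\dots,u_T$;
- the piece $\delta_{T+1}\langle c_v,\cdot-v\rangle$ of level $T+1$, where $c_v$ determines the sharp face $\{v\}$.

Choose the positive constants $\delta_1>\dots>\delta_{T+1}$ in turn so that two conditions hold for all random choices. Where $\|x\|_\infty\ge R+1$, every other piece is at most half the largest box piece. Where $\|x\|_\infty\le R+1$, every piece of level greater than $t$ is at most $\delta_t$. For small $\eta$, the function $f$ equals its last piece near $v$. Thus $f\in\mathcal W(S)$ and $\bar S=\{v\}$.

Say that a child $u$ of $u_{t-1}$ *leads at $x$* if $a_u(x)$ is within $3\eta$ of the largest such value among the children of $u_{t-1}$. Let $f_t$ be obtained from $f$ by inserting the piece of $u_t$ and deleting all levels greater than $t$. Given the earlier levels, $f_t$ does not depend on the choice of $u_t$. By (i) and the choice of constants, $f=f_t$ near every point at which $u_t$ does not lead.

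Fix a deterministic method, and treat its output as a final query that is repeated indefinitely. Put $\tau_0=1$, and let $\tau_t$ be the first index $i\ge\tau_{t-1}$ for which $u_t$ leads at $x_i$. By induction, $\tau_t$ and the run up to the choice of $x_{\tau_t}$ depend only on the random choices at levels at most $t$.

Put $k=\lfloor L/10\rfloor$. Condition on the levels below $t$, with $\tau_{t-1}<\infty$, and continue the run from $x_{\tau_{t-1}}$ for $k$ queries with $f_t$ in place of $f$. We claim that, except with probability $1/10$, at most one new child leads at each query.

To see this, fix $i\le k$, the sets of children that lead at the first $i-1$ of these queries, and two further children $u,u'$. If this pattern occurs, the $i$th query is a function of the offsets of the children in those sets. The probability that $a_u$ and $a_{u'}$ differ by at most $3\eta$ at the point given by this function is at most $6\eta/\delta_t$. The number of patterns depends only on the tree, so a union bound proves the claim once $\eta$ is small enough.

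The modified run is independent of $u_t$, and it agrees with the true run until $u_t$ leads. Hence the event $\tau_t<\tau_{t-1}+k$ has probability at most $k/L+1/10\le1/5$. By Markov's inequality, it occurs at more than half the levels with probability at most $2/5$.

By (i) and (ii), every $u_t$ leads at $v$. A method that returns $v$ after fewer than $kT/2$ evaluations therefore has $\tau_T-\tau_0<kT/2$, which forces the event to occur at more than half the levels. Its average success probability is at most $2/5$. Averaging over the internal choices of a randomized method completes the proof. □

### 3.1. Polynomial constraints.

The lower bound in (3) comes from placing exponentially many sharp points on a moment curve. The polynomials used to separate them are in the spirit of the Chebyshev–Markov–Stieltjes inequalities [20, §3.41].

**THEOREM 3.4.** *Let $n\ge32$, $m\ge2n$, and $d\ge2$. There is a convex set of the form (4) with the following properties, even when the objective is restricted to the $C^\infty$ functions in $\mathcal W(S)$ with a unique minimizer.*

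(a) *Every deterministic method needs $\Omega(n^2\log(dm/n))$ evaluations.*

(b) *Every randomized method needs $\Omega(n^2\log(dm/n)/\log n)$ evaluations.*

*The implied constants are absolute.*

*Proof.* Put $k=\lfloor n/4\rfloor$, $r=\lfloor m/(2k)\rfloor$, and $p=dr$. Then $p\ge dm/n\ge4$.

A regular $p$-gon inscribed in the unit circle can be described by $r+1$ inequalities of degree at most $d$. Take the disk inequality, split the $p$ affine functions that define the sides into $r$ groups of size $d$, and require the product in each group to be nonnegative. This description is exact: at a point of the disk outside the polygon, one of these affine functions is negative and all the others are positive.

Let $Q\subset\mathbf R^{2k}$ be the product of $k$ such polygons. Choose an affine function $t:Q\to[1,2]$ that takes distinct values at the $p^k$ vertices. Introduce variables $y_2,\dots,y_{2k+1}$, write $y_0=1$ and $y_1=t(x)$, and impose

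$$x\in Q,\qquad y_{i+1}y_{i-1}\ge y_i^2\quad(i=1,\dots,2k). \tag{5}$$

Any remaining variables are set to zero by one quadratic inequality. The total number of inequalities is at most $k(r+1)+2k+1\le m$. By induction, (5) forces every $y_i$ to be positive. The constraints then read $y_{i+1}\ge y_i^2/y_{i-1}$, so they define a convex set $S$. They also imply $y_i\ge t(x)^i$.

Let $V$ consist of the points $(v,t(v)^2,\dots,t(v)^{2k+1})$, where $v$ is a vertex of $Q$. These points are sharp. Indeed, choose $c$ with $\langle c,x-v\rangle\ge\|x-v\|$ on $Q$, and let $C$ be a common Lipschitz constant for the functions $t(x)^i$ on $Q$. On $S$,

$$|y_i-t(v)^i|\le y_i-t(x)^i+C\|x-v\|\le y_i-t(v)^i+2C\|x-v\|.$$

Hence $(1+4kC)\langle c,x-v\rangle+\sum_{i\ge2}(y_i-t(v)^i)$ is at least the distance from $(x,y)$ to the corresponding point of $V$.

Now let $W\subset V$ have at least $k+2$ points. Choose numbers $a_0<\dots<a_k$, none a value of $t$ on $V$, that divide $W$ into $k+2$ consecutive blocks $W_0,\dots,W_{k+1}$ of sizes as equal as possible. Define

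$$q_i(s)=\frac{\prod_{j=0}^k(s-a_j)^2}{s-a_i},\qquad \pi_0=-q_0,\qquad \pi_i=q_{i-1}-q_i\ \ (1\le i\le k),\qquad \pi_{k+1}=q_k .$$

The polynomials $\pi_i$ have degree at most $2k+1$ and sum to zero. Moreover, $\pi_i$ is negative at the $t$-values of $W\setminus W_i$. For $1\le i\le k$ this follows from

$$\frac1{s-a_{i-1}}-\frac1{s-a_i}=\frac{a_{i-1}-a_i}{(s-a_{i-1})(s-a_i)},$$

and for the two remaining indices it is immediate.

Replace each power $s^j$ in $\pi_i$ by $y_j$ and add a small constant $\epsilon>0$. This gives affine functions $\ell_i$ on $\mathbf R^n$ with

$$\max_i\ell_i\ge\epsilon\ \text{ everywhere},\qquad \ell_i<0\ \text{ on }W\setminus W_i. \tag{6}$$

(a) Start with $W=V$. Answer each query with an $\ell_i$ that is positive there, and delete $W_i$ from $W$. As long as $|W|\ge k+2$, this retains a fraction at least $k/(k+2)\ge e^{-2/k}$ of $W$. After $\lfloor\frac14k^2\ln p\rfloor$ queries, at least $p^{k/2}\ge k+2$ points remain. Lemma 3.1 gives the result.

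(b) Let $T=\lfloor k\ln p/\ln(k+2)\rfloor$. Take $(k+2)^T$ points of $V$ and divide them recursively into $k+2$ equal blocks. By (6), the resulting tree satisfies the hypotheses of Lemma 3.3 with $L=k+2$. The hard functions in both lemmas have unique minimizers. □

Corollary 2.5 and Theorem 3.4(a) together establish (3).

### 3.2. Linear constraints.

On the unit cube, Jiang's theorem [15] solves (1) with $O(n\log n)$ evaluations for every $f\in\mathcal W(S)$. One might expect similar behavior from every polytope with few facets. The next result shows that this fails even within the combinatorial type of the cube. The proof grows a forest in an expanding graph, an idea suggested by the work of Friedman and Pippenger [10].

**THEOREM 3.5.** *For every $n$ there is a polytope $S\subset\mathbf R^n$, combinatorially equivalent to the $n$-cube, on which every deterministic method for the $C^\infty$ functions in $\mathcal W(S)$ needs at least $4\lfloor n/1180\rfloor^2$ evaluations.*

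*Proof.* Taking a product with unit intervals reduces the claim to the case $n=1180k$ with $k\ge1$. Put $L=4k$.

*The graph.* Take $6L$ nodes. From each node draw 49 arcs with independent uniformly distributed heads. The probability that all arcs leaving some set of $k$ nodes end in some set of $3L$ nodes is at most $2^{12L}2^{-49k}<1$. Fix a graph in which this does not happen, so that any $k$ nodes have more than $3L$ out-neighbors. Add $L$ *entry arcs*, which have distinct heads and no tails. There are now $295L=n$ arcs.

*The polytope.* Associate a variable $x_e$ with each arc, and let $y_u$ be the sum of the variables on the arcs entering the node $u$. With $\rho=1/(50L)$ and $\sigma=\rho^{L+1}$, define $S$ by

$$0\le x_e\le1\ \ (e\text{ an entry arc}),\qquad 0\le x_e\le\sigma+\rho\,y_u\ \ (e\text{ leaves }u). \tag{7}$$

This system has the form $0\le x\le q+Bx$, where $q>0$, $B\ge0$, and the column sums of $B$ equal $49\rho<1$. In particular, $S$ is bounded, and the two constraints on one variable are never both active. For each set $J$ of arcs, setting $x_J=(I-B_{JJ})^{-1}q_J>0$ and the other variables to zero gives a vertex. These are all the vertices, and their incidences with the facets are those of a cube.

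Suppose that $J$ is a path that begins with an entry arc and visits distinct nodes $u_0,\dots,u_L$. At the corresponding vertex,

$$\rho^t\le y_{u_t}\le2\rho^t\quad(0\le t\le L),\qquad y_u=0\ \text{ for all other nodes}. \tag{8}$$

*The rule.* We answer $k$ queries in each of the phases $t=0,\dots,L-1$. At the start of phase $t$ we hold a directed forest in the graph. Its roots are heads of entry arcs, it has exactly $L$ leaves, all at depth $t$, and it has at most $3L$ nodes. Initially it consists of the $L$ heads of the entry arcs.

Let $x$ be a query in phase $t$. If $y_u(x)<\rho^t/(2L)$ for every leaf $u$, answer with

$$\ell=\tfrac12\rho^t-\sum_{u\text{ a leaf}}y_u. \tag{9}$$

Otherwise, mark a leaf $u$ with $y_u(x)\ge\rho^t/(2L)$ and answer with

$$\ell=y_u-\rho^t/(4L). \tag{10}$$

In both cases $\ell(x)>0$.

At the end of the phase, at least $3k$ leaves are unmarked. List $3k$ of them in depth-first order and divide the list into three consecutive groups of size $k$. Each group, together with its ancestors, forms a subforest. At each depth, at most one node is shared by the first two subforests, and at most one by the last two. A node shared by the first and third also belongs to the second. The three sizes therefore sum to at most $3L+2(t+1)\le5L$.

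Keep a subforest with at most $5L/3$ nodes. Its $k$ leaves have more than $3L-5L/3>L$ out-neighbors outside it. Attach $L$ of these as new leaves, each to one parent, and delete all branches that receive no new leaf. The new forest has at most $8L/3$ nodes, as required.

*A surviving vertex.* After the last phase, take a path $u_0,\dots,u_L$ from a root to a leaf, and let $v$ be the corresponding vertex of $S$. For each $t<L$, the initial segment $u_0,\dots,u_t$ lies in the forest of phase $t$ and ends at an unmarked leaf. By (8), the function (9) is negative at $v$. A leaf $u$ marked in phase $t$ is not among $u_0,\dots,u_t$, so

$$y_u(v)\le2\rho^{t+1}<\rho^t/(4L).$$

Thus (10) is also negative at $v$. Lemma 3.1 applies with $K=kL=4k^2$. □

Together with Corollary 2.5, this shows that the deterministic worst case for polyhedra with $2n$ inequalities is $\Theta(n^2)$.

*Remark.* Lemma 3.3 also applies to polytopes. Let $\rho=1/(4L)$, and let $S$ be any polytope that maps linearly onto the convex hull of the coordinate permutations of $(\rho,\rho^2,\dots,\rho^L)$. Write $y$ for this map. At depth $t\le L/2$, choose the position of $\rho^t$ from the set $\Lambda$ of unused positions, and give position $j$ the function

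$$\ell_j=\rho^{-t}\Big(y_j-\frac1{|\Lambda|}\sum_{i\in\Lambda}y_i\Big)+\frac1{2|\Lambda|}.$$

Assign to each leaf a vertex of $S$ whose image is a permutation consistent with these choices. The functions $\ell_j$ average to $1/(2|\Lambda|)$, and at an incorrect position $\ell_j\le\rho-1/(2|\Lambda|)<0$. Hence randomized methods need $\Omega(L^2)$ evaluations. Sorting networks give such polytopes with $O(L\log L)$ variables and inequalities [11], [16]. The resulting bound is $\Omega(n^2/\log^2n)$ for polytopes with $O(n)$ facets.

## 4. Finite termination in polynomial time.

We now account for computation as well as evaluations. Tardos [21] proved that a linear program can be solved with a number of arithmetic operations that depends only on its constraint matrix. Dadush, Végh, and Zambelli [5] obtained results of this kind for linear programs whose constraints are given by an oracle. Here the constraints are explicit and the nonlinear objective is given by an oracle.

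We count exact arithmetic operations and comparisons on real numbers. Two known results are needed.

(FT) [9] Given $c\in\mathbf R^\nu$ and an integer $N\ge2$, one can compute an integer vector $\tilde c$ such that $\langle\tilde c,w\rangle$ and $\langle c,w\rangle$ have the same sign for every integer vector $w$ with $\|w\|_1<N$. The number of operations and the encoding length of $\tilde c$ are polynomial in $\nu$ and $\log N$.

Frank and Tardos state this for rational $c$. Their procedure accesses $c$ only through arithmetic, comparisons, and truncation of normalized numbers to polynomially many binary digits, so it applies equally to real $c$.

(GLS) [12, Thm. 6.4.9] Let a nonempty polyhedron in $\mathbf R^\nu$ have a description by rational inequalities, each of encoding length at most $\varphi$. Suppose that an oracle, given a rational point, either confirms membership or returns a strictly separating rational vector, of length polynomial in $\nu$, $\varphi$, and the length of the point. Then a point of the polyhedron can be found in oracle-polynomial time in $\nu$ and $\varphi$.

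The solution of (1) may have arbitrary real coordinates. We therefore apply (GLS) to the matrix that maps the right-hand side to a solution.

**THEOREM 4.1.** *Let $S=\{x:Ax\le b\}$, where $A\in\mathbf Z^{m\times n}$ and $b\in\mathbf R^m$. There is a deterministic method that solves (1) for every $f\in\mathcal W(S)$ with a number of gradient evaluations, arithmetic operations, and comparisons bounded by a polynomial in the encoding length of $A$.*

*Proof.* Hadamard's inequality gives an integer $\Delta\ge1$, of polynomial length, that bounds the absolute values of all minors of $A$.

By Lemma 2.2(a), $\bar S$ is a face of $S$. It therefore contains a minimal face $\{x:A_Ix=b_I\}$, where $A_I$ has full row rank. Cramer's rule gives a point

$$x^*=U^*b\in\bar S,\qquad U^*\in\mathbf Q^{n\times m},$$

where, for some integer $1\le q^*\le\Delta$, the entries of $q^*U^*$ are integers of absolute value at most $\Delta$. Thus the singleton $\{U^*\}$ is a polyhedron with $\varphi$ polynomial in the length of $A$. We simulate a separation oracle for it.

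Given a rational matrix $U$, form $x=Ub$. If $x$ violates a constraint, let $g$ be the corresponding row of $A$. Otherwise let $g=\nabla f(x)$ and test whether $x$ is optimal. Optimality means that $\langle g,w\rangle\ge0$ on the cone $\{w:A_Jw\le0\}$, where $J$ is the active set at $x$. This cone is generated by integer vectors with entries of absolute value at most $\Delta$. By (FT), we may replace $g$ in the test by an integer vector of polynomial length. The test then becomes a linear program whose length is polynomial in that of $A$.

If $x$ is optimal, stop. In every other case $\langle g,x^*-x\rangle<0$, that is,

$$\langle gb^T,\,U^*-U\rangle<0 .$$

Let $q$ be a common denominator of the entries of $U$. The matrix $qq^*(U^*-U)$ is integral, and the sum of the absolute values of its entries is at most $nmq\Delta(1+\max|U_{ij}|)$. Applying (FT) to $gb^T$ gives an integer matrix $C$ with $\langle C,U^*-U\rangle<0$. The length of $C$, and the number of operations used to compute it, are polynomial in the lengths of $A$ and $U$. Return $C$.

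Until the procedure stops, its answers are valid answers of a separation oracle for $\{U^*\}$. By (GLS), within polynomially many operations it either stops at an optimal point or produces $U^*$. In the second case, return $U^*b$. □

Theorem 4.1 gives strongly polynomial operation counts on network flow polyhedra with arbitrary real capacities and demands, for any objective in $\mathcal W(S)$, separable or not. It also applies to the cubes (7) after clearing denominators in the constraint matrix. Removing its dependence on the size of the entries of $A$ would give a strongly polynomial method for general linear programming in the real number model.

Two gaps in the evaluation counts remain. For polyhedra with many more than $2n$ inequalities, Corollary 2.5 and Theorem 3.5 differ by a factor of order $\log(m/n)$. We also do not know whether randomization can achieve the saving of $\log n$ allowed by Theorem 3.4(b).
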